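# How Two-Layer Neural Networks Climb a Staircase, One or Two (Giant) Steps at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which directions of a Gaussian multi-index target a two-layer network learns after exactly $t$ gradient steps on fresh batches of size proportional to the dimension. Dandi, Krzakala, Loureiro, Pesce and Stephan stated, for polynomial targets and activations, that the answer is the $t$-th staircase subspace $U_t$. We show that the neurons are confined to an explicit cone $X_t$, whose span $L_t$ can be smaller than $U_t$. Conversely, for almost every activation and second layer, a network of width $p>2\dim L_t$ learns all of $L_t$. Both results concern the unmodified algorithm and every target of polynomial growth, continuous or not. We prove that $L_t\subseteq U_t\subseteq L_{2t-3}$ for $t\ge3$, and that $2t-3$ is optimal. In particular, the earlier statement fails from the fourth step on, whatever the activation, the step size and the fixed width. The cones also give a lower bound on the generalization error, which disproves the finite-width approximation conjecture of the same paper.

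## 1 Introduction

A network can learn a high-dimensional function from few samples if its first layer finds the directions on which the function depends. A standard model for this process has inputs $z\sim\mathcal N(0,I_d)$ and a multi-index target
$$f^\star(z)=g(W^\star z),$$
where $W^\star\in\mathbb R^{r\times d}$ has orthonormal rows and $r$ is fixed. We identify the row space $V^\star$ of $W^\star$ with $\mathbb R^r$ and write $x=W^\star z$. The learner is the network
$$\hat f(z;W,a)=\frac1{\sqrt p}\sum_{i=1}^p a_i\,\sigma(\langle w_i,z\rangle).$$

Dandi et al. (2024a) train $W$ by a few gradient steps, each on a fresh batch of $\Theta(d)$ samples. They define subspaces $U_1\subseteq U_2\subseteq\cdots$, where $U_{t+1}$ adds to $U_t$ the directions in which the target has a linear component once the coordinates in $U_t$ are fixed. Their staircase theorem (Theorem 7 there) concerns polynomial $g$ and $\sigma$ with $\deg\sigma\ge\deg g$. It says that after $t$ steps the first layer has order-one overlap with every direction of $U_t$, and vanishing overlap with $V^\star\cap U_t^\perp$.

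This picture assumes that once the neurons span a subspace, the next gradient can use every function on that subspace. But vectors can span a subspace and still all lie on a quadric. A direction coupled to that quadric then receives no gradient. Our aim is to find all such constraints, and with them the exact subspace learned at each step.

## 2 Summary of main results

### 2.1 Learning over many GD iterations

We attach to the target a sequence of cones $X_t\subseteq V^\star$, with spans $L_t$. Theorem 1 shows the following.

- For every activation and every fixed width, each neuron projects asymptotically into $X_t$ after $t$ steps. Nothing outside $L_t$ is learned. This strengthens the negative half of the staircase theorem.
- For a generic activation and second layer, all of $L_t$ is learned as soon as $p>2\dim L_t$. Moreover, the neurons obey no polynomial constraint beyond those of $X_t$.
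- The target need only be measurable with polynomial growth. Generic activations include almost every polynomial of sufficiently high degree. They also include, almost surely, an arbitrarily small random perturbation of ReLU or of any other usual activation.

### 2.2 The number of steps per stair

- The subspaces $L_t$ and $U_t$ agree for $t\le3$. Each later stair costs at most two steps. A staircase of depth $T\ge3$ is learned in $2T-3$ steps, and some targets of degree at most five need that many (Theorem 2).
- The width condition is optimal up to four neurons, and a condition on the activation is unavoidable. A polynomial activation of fixed degree needs $\Omega(2^T)$ steps on some cubic staircases of depth $T$ (Proposition 1).

### 2.3 From features to generalization

A network of fixed width can fit only what is representable by ridge functions with directions in $X_t$ (Proposition 2). Its error can therefore stay large even when the neurons span $V^\star$. This sharpens Proposition 8 of Dandi et al. (2024a) and disproves their Conjecture 9.

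**Other related works —** Staircase functions were introduced for Boolean inputs by Abbe et al. (2021, 2022). The second paper proves learnability for generic target coefficients, gives degenerate staircases that are not learned, and uses a perturbed activation. Here the target is arbitrary, and the delay we find persists for generic coefficients.

The closest idea to ours is due to Chen and Ge (2024). They observe that fitting the second layer on Gaussian inputs calls for algebraic independence of the weight coordinates, and they obtain it by averaging independent training runs. We show that algebraic relations already govern the training of the first layer, and we compute them for a single run.

One large step is analyzed by Ba et al. (2022), Damian et al. (2022) and Cui et al. (2024). Moniri and Hassani (2026) treat two steps at linear width. Other work studies longer time scales (Abbe et al., 2023; Arnaboldi et al., 2024; Bietti et al., 2025), reused batches (Dandi et al., 2024b) and message passing (Troiani et al., 2024). To our knowledge, the staircase theorem was the only general description of the subspace learned by the present algorithm at a given step.

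Our reduction to finitely many overlaps is standard (Saad and Solla, 1995; Ben Arous et al., 2022; Dandi et al., 2024a). The new technique is to differentiate the limiting dynamics with respect to the activation.

## 3 Statement of main theoretical results

### 3.1 Preliminaries

**The smoothed target —** For $x\sim\mathcal N(0,I_r)$, put
$$F(m)=\mathbb E\,g(x+m),\qquad\text{so that}\qquad \nabla F(m)=\mathbb E[x\,g(x+m)].$$
The function $F$ is entire. Write $F=\sum_kF_k$, with $F_k$ homogeneous of degree $k$. One passes from $g$ to $F$ by replacing each Hermite polynomial $\mathrm{He}_k(x_j)$ with $m_j^k$. Define
$$\Gamma(m)=\operatorname{span}\{\nabla F(sm):s\in\mathbb R\}=\operatorname{span}\{\nabla F_k(m):k\ge1\},\qquad v^\star=\nabla F(0).$$

We often use the Gaussian shift formula. If $(\xi,u)$ is centered Gaussian and $u$ has variance $q$, then for real $\zeta$,
$$\mathbb E[A(\xi)e^{\zeta u}]=e^{q\zeta^2/2}\,\mathbb E\,A(\xi+\zeta\,\mathbb E[\xi u]).\tag{1}$$
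In particular, if $m=\mathbb E[xu]$ and $y\perp m$, then
$$\mathbb E[\langle y,x\rangle g(x)e^{\zeta u}]=e^{q\zeta^2/2}\langle y,\nabla F(\zeta m)\rangle.\tag{2}$$

**Staircase subspaces —** Let $U\subseteq V^\star$ be a subspace and let $y\perp U$. By (2), $\mathbb E[\langle y,x\rangle g(x)\mid P_Ux]$ vanishes if and only if $y\perp\nabla F(m)$ for all $m\in U$. The subspaces of Dandi et al. (2024a) are therefore
$$U_0=\{0\},\qquad U_{t+1}=\mathcal S(U_t),\qquad\text{where }\ \mathcal S(U)=U+\sum_{m\in U}\Gamma(m).$$

**Definition 1 (Staircase cones).** Set $X_0=\{0\}$ and
$$L_t=\operatorname{span}X_t,\qquad X_{t+1}=\bigcup_{m\in X_t}\big(L_t+\Gamma(m)\big).$$

The target moves a neuron located at $m$ along $\Gamma(m)$, and the network's own output moves it along $L_t$. Since $X_{t+1}$ is a union of subspaces, it need not be a subspace.

### 3.2 Setting and assumptions

**Assumption 1 (Data model).** The function $g$ is measurable, has at most polynomial growth, and is not almost everywhere constant.

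**Assumption 2 (Training procedure).** The width $p=2N$, the step size $\eta>0$ and the ratio $\alpha>0$ are fixed. The batch size is $n=\lfloor\alpha d\rfloor$. Neuron $i$ has a twin $i'=p+1-i$, with $a_{i'}=-a_i\ne0$ and $w_{i'}^0=w_i^0$. The vectors $w_1^0,\dots,w_N^0$ are independent and uniform on the unit sphere. With $b_i=a_i/\sqrt p$ and a fresh batch at each step,
$$w_i^{t+1}=w_i^t+\frac{\eta b_i}{n}\sum_{\nu=1}^n z^\nu\sigma'(\langle w_i^t,z^\nu\rangle)\big(f^\star(z^\nu)-\hat f(z^\nu;W^t,a)\big).\tag{3}$$

This is the procedure of Dandi et al. (2024a). Exchanging twins if necessary, we take $b=(b_1,\dots,b_N)\in(0,\infty)^N$.

**Assumption 3 (Activation).** The activation is not affine. It belongs to the Banach space $\mathcal B$ of locally absolutely continuous functions with
$$\|\sigma\|_{\mathcal B}=|\sigma(0)|+\Big(\int|\sigma'(u)|^4e^{-|u|}\,du\Big)^{1/4}<\infty.$$

The space $\mathcal B$ contains all polynomials and all Lipschitz functions. Let $\Theta$ be the set of admissible pairs $\theta=(\sigma,b)$. It is open and connected in $\mathcal B\times\mathbb R^N$.

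**Definition 2 (Genericity).** A property is *generic* if it holds outside the zero set of a real-analytic function on $\Theta$ that is not identically zero.

This function may depend on $g,\eta,\alpha,p$ and $t$. A finite conjunction of generic properties is generic. The next lemma gives the definition a concrete meaning.

**Lemma 1.** *A generic property holds on a dense open subset of $\Theta$. It also holds almost surely if $b$ has a density and $\sigma$ is drawn independently of $b$ in either of the following ways.*

1. *$\sigma(u)=\sigma_0(u)+\varepsilon\sum_{k\ge0}\tau_ku^k/(2k)!$, where $\sigma_0\in\mathcal B$ and $\varepsilon>0$ are arbitrary and the $\tau_k$ are i.i.d. uniform on $[-1,1]$.*
2. *$\sigma$ is a polynomial of degree $D$ whose coefficient vector has a density, and $D$ exceeds a threshold depending on the property.*

The first distribution uses no knowledge of the target.

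### 3.3 Learning with many steps

**Theorem 1 (The subspace learned at step $t$).** *Under Assumptions 1–3, fix $t\ge1$. There are deterministic vectors $m_i^t=m_i^t(\theta)\in\mathbb R^r$ such that, as $d\to\infty$,*
$$W^\star w_i^t=m_i^t+O_{\mathbb P}(d^{-1/2}),$$
*and the norms $\|w_i^t\|$ converge in probability to positive constants. Moreover:*

*(i) For every $\theta\in\Theta$ and every $i$, we have $m_i^t\in X_t$. Hence*
$$\|W^tv\|=O_{\mathbb P}(d^{-1/2})\qquad\text{for all }v\in V^\star\cap L_t^\perp.$$

*(ii) If $p>2\dim L_t$, then for generic $\theta$ the vectors $m_i^t$ span $L_t$. Hence, for some $c>0$ independent of $d$,*
$$\inf_{v\in L_t,\ \|v\|=1}\|W^tv\|\ \ge\ c-O_{\mathbb P}(d^{-1/2}).$$

*(iii) If $p>2\dim L_t$ and a polynomial $P$ does not vanish identically on $X_t$, then generically $P(m_i^t)\ne0$ for all $i\le N$.*

Thus a generic network learns exactly $L_t$, and no choice of activation learns more. We next compare $L_t$ with the staircase subspaces.

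**Theorem 2 (One or two steps per stair).** *For every target, $L_t\subseteq U_t$, with equality for $t\le3$. For $t\ge3$,*
$$U_t\subseteq L_{2t-3}.$$
*For every $T\ge3$ there is a polynomial target of degree at most five with $U_T=V^\star$ and $L_{2T-4}\ne V^\star$.*

**Examples —** If $X_t=U_t$ and $\dim U_{t+1}\le\dim U_t+1$, then $X_{t+1}=U_{t+1}$. So for $g=x_1+x_1x_2+\dots+x_1\cdots x_r$, a generic network learns one stair per step.

Now let
$$g_0=x_1+x_1x_2+\mathrm{He}_2(x_1)x_3+\mathrm{He}_2(x_2)x_4+x_2x_3x_5+\mathrm{He}_2(x_3)x_6,$$
and consider the cubic target
$$g=g_0+x_4x_6x_7+\mathrm{He}_2(x_5)x_8.\tag{4}$$
The subspaces $U_1,U_2,U_3,U_4$ are spanned by the first $1,3,6,8$ coordinate vectors.

At the third step, a neuron at $m\in U_2$ acquires coordinates $4,5,6$ proportional to $(m_2^2,m_2m_3,m_3^2)$. Every point of $X_3$ therefore satisfies $m_4m_6=m_5^2$. At the fourth step, coordinates $7,8$ are proportional to $(m_4m_6,m_5^2)$, so they are equal. Theorem 1(i) gives
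$$\|W^4(e_7-e_8)\|=O_{\mathbb P}(d^{-1/2}),\qquad\text{although }e_7-e_8\in U_4.$$

This contradicts the first part of Theorem 7 of Dandi et al. (2024a), for every activation it covers and every width. Other nonzero coefficients in (4) only change which direction is missed. The induction in that paper treats the projection on $U_t$ as a scalar and separates its powers. It does not separate different monomials of the same degree, which is what fails here. By Theorems 1 and 2, a generic network with $p>16$ finds $e_7-e_8$ at step five.

The hypotheses of Theorem 1(ii) cannot simply be dropped.

**Proposition 1 (Width and activation).**

*(a) For each $r\ge2$ there is a polynomial target with $L_2=\mathbb R^r$ such that, for every $\theta$, the $m_i^2$ span at most $p/2+1$ dimensions.*

*(b) Suppose $\sigma'$ is even (tanh, sigmoid) or odd up to an additive constant (ReLU, softplus, GELU). Then there is a polynomial target with $L_2=\mathbb R^2$ such that $m_i^t\in\mathbb Re_1$ for all $i$ and $t$.*

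*(c) For each $D$ there is $c_D>0$ with the following property. For every $T\ge4$ there is a cubic target with $U_T=V^\star$ on which every polynomial activation of degree at most $D$, at every width, needs at least $c_D2^T$ steps before the $m_i^t$ span $V^\star$.*

### 3.4 From feature learning to generalization bounds

Let $\mathcal R_t$ be the closed span, in Gaussian $L^2(\mathbb R^r)$, of the ridge functions $\psi(\langle m,x\rangle)$ with $m\in X_t$.

**Proposition 2.** *Under Assumptions 1–3, fix $t\ge1$. For every second layer $\tilde a$ with $\|\tilde a\|_\infty=O(1)$, possibly depending on the data,*
$$\mathbb E_z\big(f^\star(z)-\hat f(z;W^t,\tilde a)\big)^2\ \ge\ \operatorname{dist}(g,\mathcal R_t)^2-o_{\mathbb P}(1).$$
*For $g=g_0+x_4x_6-\mathrm{He}_2(x_5)$, we have $L_3=U_3=V^\star$ and $\operatorname{dist}(g,\mathcal R_3)^2\ge3$.*

Conjecture 9 of Dandi et al. (2024a) predicts that, for large fixed $p$ and $\alpha$, some second layer brings the error arbitrarily close to $\mathbb E\operatorname{Var}(f^\star\mid P_Uz)$, where $U$ is the learned subspace. In this example a generic network learns all of $V^\star$ in three steps, so the predicted value is zero. Yet the error is at least $3-o_{\mathbb P}(1)$ for all $p$ and $\alpha$. The underlying fact about ridge functions with directions on an algebraic cone is classical (Lin and Pinkus, 1993).

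## Conclusion

The subspace learned by $t$ giant steps is the span of the cone $X_t$. One step can discover new directions while leaving the neurons on a curved subset of their span. Interaction between neurons removes this constraint at the next step, which is why a stair costs at most two steps.

Three limitations remain. The width and the number of steps are fixed as $d\to\infty$. The positive result is generic, and it gives no explicit value for $c$ or for the required polynomial degree. Finally, we do not prove that the bound of Proposition 2 is attained as $p$ and $\alpha$ grow.

## Appendix A. Gradient descent on the first layer

### A.1 Preliminaries

By Hölder's inequality, $|\sigma(u)|\le C\|\sigma\|_{\mathcal B}\,e^{|u|/4}$.

A *trigonometric polynomial* is a real finite sum $\sum_\omega s_\omega e^{\mathrm i\omega u}$ with arbitrary real frequencies. If it tends to zero at $+\infty$, it is identically zero.

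Polynomials and trigonometric polynomials are each dense in $\mathcal B$. Indeed, for $\psi\in L^{4/3}(e^{-|u|}du)$, the transform $\int\psi(u)e^{\zeta u-|u|}du$ is holomorphic on $|\operatorname{Re}\zeta|<1/4$. If $\psi$ annihilates the derivatives of either class, this transform vanishes identically, so $\psi=0$.

**Proof of Lemma 1.** Let $\Delta\not\equiv0$ be analytic on $\Theta$. Since $\Theta$ is connected, $\Delta$ vanishes to infinite order nowhere. In particular, $\{\Delta\ne0\}$ is open and dense.

The series in the first distribution converges in $\mathcal B$, and its sum is almost surely not affine. The monomials $u^k$ and the coordinate directions of $b$ span a dense subspace. So at each zero of $\Delta$, some mixed partial derivative in these directions is nonzero. Choosing one of minimal order, we cover $\{\Delta=0\}$ by countably many sets $\{\partial^\beta\Delta=0,\ \partial_k\partial^\beta\Delta\ne0\}$. Such a set meets each line in the $k$-th direction in countably many points. By Fubini's theorem it has probability zero.

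For the second distribution, density gives a polynomial $\sigma$ and a vector $b$ with $\Delta(\sigma,b)\ne0$. Let $D\ge\max(3,\deg\sigma)$. The non-affine polynomials of degree at most $D$ form a connected open subset of a finite-dimensional space. The corresponding restriction of $\Delta$ is a nonzero analytic function, so its zero set is Lebesgue null. ∎

The next lemma is an elementary relative of Borel's theorem on sums of exponentials and of Hardy's uncertainty principle.

**Lemma 2 (Separation).** *Let $\kappa_1<\dots<\kappa_K$ have gaps at least $\gamma$, and let $0<\varepsilon<\gamma/12$. Suppose the $G_k$ are entire, $|G_k(\zeta)|\le Ce^{\varepsilon|\zeta|^2}$, and $\sum_ke^{\kappa_k\zeta^2/2}G_k(\zeta)\equiv0$. Then every $G_k$ is zero.*

**Proof.** Otherwise, let $k$ be maximal with $G_k\not\equiv0$. Then $G_k=-\sum_{j<k}e^{-(\kappa_k-\kappa_j)\zeta^2/2}G_j$. On one third of the circle $|\zeta|=R$ we have $\operatorname{Re}\zeta^2\ge R^2/2$, and there $\log|G_k|\le(\varepsilon-\gamma/4)R^2+C'$. On the rest of the circle, $\log|G_k|\le\varepsilon R^2+C'$. The circular mean of $\log|G_k|$ therefore tends to $-\infty$, contradicting Jensen's formula. ∎

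### A.2 Computing expectations

We describe the limit of (3) by jointly Gaussian pre-activations. Let $x\sim\mathcal N(0,I_r)$ and $u_1^0,\dots,u_N^0\sim\mathcal N(0,1)$ be independent, and put $u_{i'}^0=u_i^0$. Define
$$R^t=g(x)-\sum_{k=1}^pb_k\sigma(u_k^t),\qquad\varphi_i^t=\eta b_i\sigma'(u_i^t)R^t,$$
$$u_i^{t+1}=u_i^t+\Pi\varphi_i^t+\alpha^{-1/2}\chi_i^t.\tag{5}$$
Here $\Pi$ is the $L^2$ projection onto the linear span of the Gaussian variables introduced so far. The vector $\chi^t$ is a new independent centered Gaussian with covariance $\mathbb E[\varphi^t(\varphi^t)^\top]$. Put
$$m_i^t=\mathbb E[xu_i^t],\qquad Q_{ik}^t=\mathbb E[u_i^tu_k^t],\qquad q_i^t=Q_{ii}^t.$$

Let $\xi^0=(x,u_1^0,\dots,u_N^0)$, and let $\xi^t=(x,u_1^t,\dots,u_p^t)$ for $t\ge1$. Write $\Sigma^t$ for the covariance of $\xi^t$. When it is invertible,
$$\Pi\varphi_i^t=\mathbb E[\xi^t\varphi_i^t]^\top(\Sigma^t)^{-1}\xi^t,\qquad m_i^{t+1}=m_i^t+\mathbb E[x\varphi_i^t].\tag{6}$$
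Thus $\Sigma^{t+1}=\Psi_t(\Sigma^t;\theta)$ is a rational function of $\Sigma^t$ and of the moments $\mathbb E[\xi^t\varphi_i^t]$ and $\mathbb E[\varphi_i^t\varphi_k^t]$.

**Lemma 3.** *The map $\Psi_t$ is jointly real-analytic in $\theta\in\Theta$ and $\Sigma\succ0$, and $\mathbb E(\varphi_i^t)^4$ is locally bounded there. Each $\Sigma^t$ is positive definite and analytic in $\theta$.*

**Proof.** The moments above are polynomials in $b$ whose coefficients are Gaussian integrals. Each integrand has at most two factors $\sigma'$, at most two factors $\sigma$, and a factor of polynomial growth. For complex symmetric $\Sigma$ near a positive definite matrix, the Gaussian density is holomorphic in $\Sigma$ and bounded by $Ce^{-c\|\xi\|^2}$. Also,
$$\int|\sigma'(u_i)|^4e^{C\|\xi\|-c\|\xi\|^2}d\xi\le C'\|\sigma\|_{\mathcal B}^4.$$
By Hölder's inequality, each integral is a bounded multilinear form in $\sigma$ that depends holomorphically on $\Sigma$. This proves analyticity. The same estimate bounds the fourth moment.

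We prove positivity by induction from $\Sigma^0=I$. Suppose $\langle y,x\rangle+\sum_ic_iu_i^{t+1}=0$ almost surely. Independence of $\chi^t$ forces $\sum_ic_i\varphi_i^t=0$. Since $\xi^t$ has a positive density and $g$ is not constant, $\mathbb P(R^t\ne0\mid u^t)>0$. Hence $\sum_ic_ib_i\sigma'(u_i^t)=0$ almost surely.

As $\sigma'$ is not constant, this gives $c=0$ when $t\ge1$. When $t=0$ it gives $c_i=c_{i'}$. The original relation then reads $\langle y,x\rangle+2\sum_{i\le N}c_iu_i^0=0$, so again $c=0$. In both cases $y=0$. ∎

### A.3 Concentration

Let $A_t$ be the matrix whose rows are those of $W^\star$ and $W^t$, keeping one neuron per pair when $t=0$. Put $\hat\Sigma^t=A_tA_t^\top$.

**Lemma 4.** *For each fixed $t$, $\hat\Sigma^t=\Sigma^t+O_{\mathbb P}(d^{-1/2})$.*

**Proof.** This holds at $t=0$. Assume it at time $t$, condition on $W^t$, and work on the event that $\hat\Sigma^t$ lies in a small compact neighborhood of $\Sigma^t$. Write
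$$z^\nu=A_t^\top(\hat\Sigma^t)^{-1}\xi_\nu+z_\perp^\nu,\qquad\xi_\nu=A_tz^\nu.$$
The vector $z_\perp^\nu$ is standard Gaussian on $\ker A_t$ and independent of $\xi_\nu$. Viewing $\varphi_i^t$ as a function $\varphi_i$ of $\xi^t$, the update is
$$w_i^{t+1}=w_i^t+A_t^\top(\hat\Sigma^t)^{-1}\frac1n\sum_\nu\xi_\nu\varphi_i(\xi_\nu)+Z_i,\qquad Z_i=\frac1n\sum_\nu z_\perp^\nu\varphi_i(\xi_\nu).$$

Let $\hat C=n^{-1}\sum_\nu\varphi(\xi_\nu)\varphi(\xi_\nu)^\top$. By Lemma 3 and Chebyshev's inequality, both $\hat C$ and $n^{-1}\sum_\nu\xi_\nu\varphi_i(\xi_\nu)$ are within $O_{\mathbb P}(d^{-1/2})$ of their conditional means.

Given the $\xi_\nu$, the coordinates of $(Z_1,\dots,Z_p)$ in an orthonormal basis of $\ker A_t$ are $d-O(1)$ independent $\mathcal N(0,\hat C/n)$ vectors. Hence $\langle Z_i,Z_k\rangle=\hat C_{ik}/\alpha+O_{\mathbb P}(d^{-1/2})$. The $Z_i$ are orthogonal to the rows of $A_t$, so
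$$\hat\Sigma^{t+1}=\Psi_t(\hat\Sigma^t;\theta)+O_{\mathbb P}(d^{-1/2}).$$
Since $\Psi_t$ is locally Lipschitz, the induction closes. ∎

This proves the convergence statements of Theorem 1. From now on we study (5).

### A.4 Proof of Theorem 1(i)

Suppose all $m_k^t$ lie in $X_t$, as they do at $t=0$. Let $y\perp L_t+\Gamma(m_i^t)$. Then $\langle y,x\rangle$ is independent of $u^t$, so $\mathbb E[\langle y,x\rangle\sigma'(u_i^t)\sigma(u_k^t)]=0$ for all $k$.

By (2), $\mathbb E[\langle y,x\rangle g(x)e^{\zeta u_i^t}]=0$ for all $\zeta$. Hence $\mathbb E[\langle y,x\rangle g(x)\mid u_i^t]=0$. Now (6) gives $\langle y,m_i^{t+1}\rangle=0$. Therefore
$$m_i^{t+1}\in L_t+\Gamma(m_i^t)\subseteq X_{t+1}.\tag{7}$$
∎

### A.5 Varying the activation

For the converse, we show that changing $\sigma$ can move a neuron in every direction allowed by (7), while leaving $\Sigma^t$ fixed to first order. We test the dynamics on perturbations $e^{\zeta u}$. A neuron of variance $q$ then contributes a factor $e^{q\zeta^2/2}$, and Lemma 2 separates the contributions of different pairs and times. Analyticity allows us to do this on any convenient open subset of $\Theta$.

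Fix $t\ge1$ throughout this subsection.

**Lemma 5 (Distinct variances).** *There are distinct numbers $\kappa_{j,s}>1$, for $j\le N$ and $1\le s\le t$, with the following property. For every $\varepsilon>0$ there is a nonempty open set $\mathcal O\subseteq\Theta$ on which*
$$\|m_i^s\|^2+|q_i^s-\kappa_{j,s}|<\varepsilon\qquad\text{for all }j,s\text{ and }i\in\{j,j'\}.$$

**Proof.** Take $b_j^2=(t+1)^j$, $\lambda=\eta^2\mathbb Eg^2/(2\alpha)$ and $\kappa_{j,s}=1+s\lambda b_j^2$. These numbers are distinct. Let $\sigma(u)=\sin(\omega u)/\omega$ and let $\omega\to\infty$.

Suppose $\Sigma^s$ converges to a positive definite limit, as it does for $s=0$. The densities of $\xi^s$ then converge in $L^1$ with any polynomial weight. Uniformly,
$$\varphi_i^s=\eta b_i\cos(\omega u_i^s)\,g(x)+O(1/\omega).$$
By the Riemann–Lebesgue lemma, $\mathbb E[\xi^s\varphi_i^s]\to0$. Likewise, $\alpha^{-1}\mathbb E[\varphi_i^s\varphi_k^s]$ tends to $\lambda b_ib_k$ if $u_i^s$ and $u_k^s$ are the same coordinate of $\xi^s$, and to zero otherwise.

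By induction, $m_i^s\to0$, and for $s\ge1$ the matrix $Q^s$ tends to a block diagonal matrix with one block per pair:
$$\begin{pmatrix}1+s\lambda b_j^2&1-\lambda b_j^2\\1-\lambda b_j^2&1+s\lambda b_j^2\end{pmatrix}.$$
These blocks are positive definite, so the induction continues. Fix $\omega$ large and use continuity in $\theta$. ∎

**Lemma 6 (Distinct overlaps).** *Generically, the following holds for all distinct $i,j\le N$. The numbers $Q_{ij}^t$ and $Q_{ij'}^t$ are nonzero and different, and for every $k\le N$ outside $\{i,j\}$,*
$$\{|Q_{ij}^t|,|Q_{ij'}^t|\}\cap\{|Q_{kj}^t|,|Q_{kj'}^t|\}=\emptyset.$$

**Proof.** Each condition says that an analytic function does not vanish, so one example suffices. Take $\sigma=\sin$ and $b=\varepsilon\bar b$, where $\bar b$ has distinct positive entries and $\varepsilon\to0$. Error terms for random variables are in $L^2$.

We have $\varphi_i^s=O(\varepsilon)$, so the Gaussian variable $u_i^s-u_i^0$ is $O(\varepsilon)$. Twins cancel to first order, so $R^s=g+O(\varepsilon^2)$. Thus
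$$\varphi_i^s=\eta b_i\cos(u_i^s)g+O(\varepsilon^3)=\eta b_i\cos(u_i^0)g+O(\varepsilon^2).$$
Let $i,k\le p$ belong to different pairs. Gaussian integration by parts in $u_i^0$, which is independent of $x$, gives
$$\mathbb E[u_i^0u_k^{s+1}]=\mathbb E[u_i^0u_k^s]+\mathbb E[u_i^0\varphi_k^s]=(1+O(\varepsilon))\,\mathbb E[u_i^0u_k^s]+O(\varepsilon^3).$$
Hence $\mathbb E[u_i^0u_k^t]=O(\varepsilon^3)$, and $Q_{ik}^t=\mathbb E[(u_i^t-u_i^0)(u_k^t-u_k^0)]+O(\varepsilon^3)$.

Next, $\Pi\varphi_i^s=e^{-1/2}\eta b_i\langle v^\star,x\rangle+O(\varepsilon^2)$ and $\mathbb E[\varphi_i^s\varphi_k^s]=e^{-1}\eta^2b_ib_k\mathbb Eg^2+O(\varepsilon^3)$. Therefore
$$Q_{ik}^t=e^{-1}\eta^2b_ib_k\big(t^2\|v^\star\|^2+t\,\mathbb Eg^2/\alpha\big)+O(\varepsilon^3).$$
All the conditions hold for small $\varepsilon$. ∎

Call a random variable *elementary at time $s$* if it is a finite sum of products of three factors: a function of $x$ of polynomial growth, a monomial in $u^s$, and an exponential $e^{\mathrm i\langle\omega,u^s\rangle}$ with $\omega$ real.

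**Lemma 7 (Growth).** *If $A$ is elementary at time $s$, then $\mathbb E[Ae^{\zeta u_i^s}]=e^{q_i^s\zeta^2/2}G(\zeta)$, where $G$ is entire and*
$$|G(\zeta)|\le C\exp\big(\tfrac12\|m_i^s\|^2|\zeta|^2+C|\zeta|\big).$$

**Proof.** Write $u_k^s=\langle m_k^s,x\rangle+u_k^\perp$, with $u^\perp$ independent of $x$. By linearity we may assume $A=A_1(x)A_2(u^\perp)$, where $A_1\in L^2$ and $A_2$ is a monomial times an exponential. Put $m=m_i^s$. By Cauchy–Schwarz,
$$\big|e^{-\|m\|^2\zeta^2/2}\,\mathbb E[A_1e^{\zeta\langle m,x\rangle}]\big|\le\|A_1\|_{L^2}\,e^{\|m\|^2|\zeta|^2/2}.$$
By (1) and analytic continuation, $\mathbb E[A_2e^{\zeta u_i^\perp}]$ equals $e^{(q_i^s-\|m\|^2)\zeta^2/2}$ times an entire function of exponential type. Multiply the two factors. ∎

For $h\in\mathcal B$, let $\partial_h$ denote the derivative with respect to $\sigma$ in the direction $h$. The next proposition is the main step.

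**Proposition 3.** *There is a set $\mathcal D_t$, dense in a nonempty open subset of $\Theta$, at each point of which the following holds. Suppose $y_1,\dots,y_N\in\mathbb R^r$ satisfy*
$$\sum_{i\le N}\langle y_i,\partial_hm_i^{t+1}\rangle=0\qquad\text{for all }h\in\mathcal B\text{ with }\partial_h\Sigma^t=0.\tag{8}$$

*(a) If $y_j=0$ for some $j\le N$, then $y_i\perp m_j^t$ for all $i$.*

*(b) If $y_i\perp L_t$ for all $i$, then $y_i\perp\Gamma(m_i^t)$ for all $i$.*

**Proof.** Let $\gamma$ be the smallest gap among $1$ and the numbers $\kappa_{j,s}$. Take $\mathcal O$ from Lemma 5 with $\varepsilon<\gamma/12$. Let $\mathcal D_t$ consist of the points of $\mathcal O$ at which:

- the conclusion of Lemma 6 holds;
- $\sigma$ is a trigonometric polynomial whose coefficient at the top frequency $\omega_*>0$ is neither real nor purely imaginary.

This set is dense in $\mathcal O$. Fix a point of it.

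*Step 1: isolating one pair.* With $\xi^s$ held fixed, the derivative of $\varphi_i^s$ in the direction $h$ is
$$\dot\varphi_i^s(h)=\eta b_i\Big(h'(u_i^s)R^s-\sigma'(u_i^s)\sum_{k\le p}b_kh(u_k^s)\Big).$$
By the chain rule, $\partial_hm_i^{t+1}$ equals $\mathbb E[x\dot\varphi_i^t(h)]$ plus a linear function of $\partial_h\Sigma^t$. So (8) says that the functional
$$\Lambda(h)=\sum_{i\le N}\mathbb E[\langle y_i,x\rangle\dot\varphi_i^t(h)]$$
is a linear combination of the finitely many entries of $\partial_h\Sigma^t$.

Iterating the chain rule, those entries are linear combinations of the entries of $\mathbb E[\xi^s\dot\varphi_i^s(h)]$ and of $\mathbb E[\varphi_k^s\dot\varphi_i^s(h)]$, with $s<t$. We obtain a linear identity, valid for all $h$, between terms $\mathbb E[Ah(u_k^s)]$ and $\mathbb E[Ah'(u_k^s)]$ with $A$ elementary at time $s\le t$. The terms with $s=t$ are exactly those of $\Lambda$.

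The identity holds for sines and cosines, hence for $h(u)=e^{\zeta u}$ with $\zeta$ imaginary. All its terms are entire in $\zeta$, so it holds for every complex $\zeta$.

By Lemmas 5 and 7, a term belonging to pair $j$ at time $s\ge1$ equals $e^{\kappa_{j,s}\zeta^2/2}$ times an entire function bounded by $Ce^{\varepsilon|\zeta|^2}$. The same holds at time zero with $1$ in place of $\kappa_{j,s}$. By Lemma 2, the terms of each pair $j$ at time $t$ sum to zero. Dropping the superscript $t$, this reads
$$\zeta\,\mathbb E[\langle y_j,x\rangle R\,e^{\zeta u_j}]=\mathbb E[Ye^{\zeta u_j}]-\mathbb E[Ye^{\zeta u_{j'}}],\qquad Y=\sum_{i\le N}b_i\langle y_i,x\rangle\sigma'(u_i).\tag{9}$$

*Step 2: proof of (b).* If every $y_i$ is orthogonal to $L_t$, each $\langle y_i,x\rangle$ is independent of $u$. The right side of (9) vanishes, and on the left we may replace $R$ by $g$. By (2), $\langle y_j,\nabla F(\zeta m_j)\rangle=0$ for all real $\zeta$.

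*Step 3: proof of (a).* Let $y_j=0$, so that the left side of (9) vanishes. For $k\in\{j,j'\}$ and real $\zeta$, formula (1) gives
$$\mathbb E[Ye^{\zeta u_k}]=e^{q_k\zeta^2/2}\big(\zeta H_k(\zeta)+B_k(\zeta)\big).$$
Here $B_k$ is a trigonometric polynomial, and
$$H_k(\zeta)=\sum_{i\le N,\ i\ne j}b_i\langle y_i,m_k\rangle\,\psi_i(\zeta Q_{ik}),\qquad\psi_i(s)=\mathbb E\,\sigma'(u_i+s).$$

If $q_j=q_{j'}$, then (9) implies that $H_j-H_{j'}$ tends to zero at $+\infty$, so $H_j=H_{j'}$. Otherwise, $\zeta H_k+B_k\to0$ for the index $k$ of larger variance. This forces $H_k=0$ and then $B_k=0$. Both expectations on the right of (9) then vanish, so $H_j=0$. In either case,
$$H_j-\iota H_{j'}\equiv0\qquad\text{for some }\iota\in\{0,1\}.\tag{10}$$

It remains to check that the functions $\psi_i(\zeta Q_{ik})$, for $i\ne j$ and $k\in\{j,j'\}$, are linearly independent over $\mathbb R$. Each $\psi_i$ has top frequency $\omega_*$. Its coefficient $\beta_i$ there is that of $\sigma$ multiplied by $\mathrm i\omega_*e^{-q_i\omega_*^2/2}$. Hence $\beta_i$ and $\bar\beta_i$ are linearly independent over $\mathbb R$.

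In a nontrivial linear relation, choose a term with nonzero coefficient and maximal $|Q_{ik}|$. By Lemma 6, at most one other term of the relation reaches the frequency $\omega_*|Q_{ik}|$. Such a term has the same $i$ and the opposite value of $Q$. The coefficient at this frequency is therefore a nontrivial real combination of $\beta_i$ and $\bar\beta_i$, which cannot vanish.

Thus (10) gives $\langle y_i,m_j\rangle=0$ for all $i$. ∎

### A.6 Proof of Theorem 1(ii) and (iii)

If $v^\star=0$, every $X_s$ equals $\{0\}$ and both claims are immediate. Assume $v^\star\ne0$. Write $\ell_s=\dim L_s$, so that $\ell_s<N$ for $s\le t$. We prove two statements by induction on $1\le s\le t$.

- **(A$_s$)** A polynomial that vanishes at $(m_i^s(\theta))_{\ell_{s-1}<i\le N}$ for every $\theta\in\Theta$ vanishes on $X_s^{N-\ell_{s-1}}$.
- **(B$_s$)** Generically, any $\ell_s$ of the vectors $m_1^s,\dots,m_N^s$ form a basis of $L_s$.

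Permuting $b_1,\dots,b_N$ preserves $\Theta$ and permutes the pairs. Consequently, if some $\rho$ of the vectors $m_1^s,\dots,m_N^s$ are independent at one point of $\Theta$, then generically any $\rho$ of them are.

Statement (B$_t$) gives part (ii). Statement (A$_t$) shows that $P(m_N^t)$ is a nonzero analytic function of $\theta$. By the same symmetry, this gives part (iii).

*Base case.* We have $m_i^1=\eta b_i\,\mathbb E[\sigma'(u_i^0)]\,v^\star$. Fix $\sigma$ with $\mathbb E\sigma'(u_i^0)\ne0$. As $b$ varies, $(m_i^1)_{i\le N}$ covers an open subset of $(\mathbb Rv^\star)^N=X_1^N$. This proves (A$_1$) and (B$_1$).

Now assume (A$_s$) and (B$_s$) for some $s<t$.

*Proof of (A$_{s+1}$).* Let $I=\{\ell_s+1,\dots,N\}$. For $m_I=(m_i)_{i\in I}$, define the subspace
$$E(m_I)=\prod_{i\in I}\big(L_s+\Gamma(m_i)\big).$$
Let $\mathcal D'$ be the part of $\mathcal D_s$ where $m_1^s,\dots,m_{\ell_s}^s$ span $L_s$. By (B$_s$), it is dense in a nonempty open set. We claim that at each point of $\mathcal D'$,
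$$E(m_I^s)\subseteq\{\partial_hm_I^{s+1}:h\in\mathcal B,\ \partial_h\Sigma^s=0\}.\tag{11}$$
Indeed, let $(y_i)_{i\in I}$ be orthogonal to the subspace on the right, and put $y_j=0$ for $j\le\ell_s$. Proposition 3(a) gives $y_i\perp L_s$ for all $i$. Proposition 3(b) then gives $y_i\perp\Gamma(m_i^s)$. So $(y_i)_{i\in I}$ is orthogonal to $E(m_I^s)$, which proves (11).

Let $\mathcal I$ be the set of polynomials $P(m_I,m_I^+)$ that vanish at $(m_I^s(\theta),m_I^{s+1}(\theta))$ for all $\theta$. Consider the operators
$$\langle\phi(m_i),\nabla_{m_i^+}\rangle,\qquad i\in I,$$
where $\phi$ is either a constant vector in $L_s$ or one of the polynomial maps $\nabla F_k$.

Each such operator preserves $\mathcal I$. To see this, take $\theta\in\mathcal D'$. By (11), some $h$ fixes $m_I^s$ to first order, moves $m_i^{s+1}$ along $\phi(m_i^s)$, and fixes the other components of $m_I^{s+1}$. Differentiating $P(m_I^s,m_I^{s+1})=0$ in the direction $h$ shows that the image of $P$ vanishes at $\theta$. By density and analyticity, it vanishes on all of $\Theta$.

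Iterating, all derivatives of $P(m_I^s,\cdot)$ along $E(m_I^s)$ vanish at $m_I^{s+1}$. By (7), this point belongs to $E(m_I^s)$. Hence $P(m_I^s,\cdot)$ vanishes on $E(m_I^s)$, for every $\theta$.

Now let $P\in\mathcal I$ depend only on $m_I^+$. For any vectors $l_i\in L_s$ and finitely many scalars $\lambda_{ik}$, the polynomial
$$m_I\longmapsto P\Big(\big(l_i+\textstyle\sum_k\lambda_{ik}\nabla F_k(m_i)\big)_{i\in I}\Big)$$
vanishes at $m_I^s(\theta)$ for all $\theta$. By (A$_s$), it vanishes on $X_s^I$. By Definition 1, $P$ vanishes on $X_{s+1}^I$.

*Proof of (B$_{s+1}$).* We first show that, generically,
$$L_s+\sum_{i\le N}\Gamma(m_i^s)=L_{s+1}.\tag{12}$$
Put $J=\ell_{s+1}-\ell_s$. By Definition 1, there are points $\mu_1,\dots,\mu_J\in X_s$ and degrees $k_1,\dots,k_J$ such that the vectors $\nabla F_{k_j}(\mu_j)$ form a basis of $L_{s+1}/L_s$. The Gram determinant of their projections on $L_s^\perp$ is a polynomial in $(\mu_j)_j$ that is not identically zero on $X_s^J$. Since $J\le N-\ell_{s-1}$, statement (A$_s$) gives (12).

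Let $M$ be the matrix with rows $m_1^{s+1},\dots,m_N^{s+1}$, and let $\rho$ be its maximal rank over $\Theta$. Its rows lie in $L_{s+1}$, so it suffices to rule out $\rho<\ell_{s+1}$.

Suppose $\rho<\ell_{s+1}$. Choose $\theta\in\mathcal D_s$ at which (12) holds, the vectors $m_1^s,\dots,m_N^s$ span $L_s$, and any $\rho$ rows of $M$ are independent. Pick $0\ne y\in L_{s+1}$ with $My=0$.

The rank is constant near $\theta$. So for each $h$ there is a smooth curve $y(\varepsilon)\in\ker M(\sigma+\varepsilon h,b)$ with $y(0)=y$. Differentiating gives
$$c^\top(\partial_hM)\,y=0\qquad\text{for all }c\in\ker M^\top.$$
Thus the vectors $y_i=c_iy$ satisfy (8) at time $s$.

The space $\ker M^\top$ has dimension $N-\rho\ge2$. For each $j$, it therefore contains some $c\ne0$ with $c_j=0$, and Proposition 3(a) gives $y\perp m_j^s$. Hence $y\perp L_s$.

Each row of $M$ is a combination of the others. So for each $i$ there is $c\in\ker M^\top$ with $c_i\ne0$, and Proposition 3(b) gives $y\perp\Gamma(m_i^s)$. By (12), $y\perp L_{s+1}$, a contradiction. ∎

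### A.7 Proof of Theorem 2

By Definition 1, $L_{t+1}=L_t+\sum_{m\in X_t}\Gamma(m)$ and $L_{t-1}\subseteq X_t\subseteq L_t$. Hence
$$\mathcal S(L_{t-1})\subseteq L_{t+1}\subseteq\mathcal S(L_t).$$
The map $\mathcal S$ is monotone, so the second inclusion gives $L_t\subseteq U_t$. Directly from the definitions, $X_1=\mathbb Rv^\star=U_1$ and $X_2=\Gamma(v^\star)=U_2$. It follows that $L_3=U_3$. The first inclusion then gives $U_{3+k}\subseteq L_{3+2k}$ for all $k\ge0$.

For optimality, arrange the coordinates in levels. Level one is $m_1$ and level two is $(m_2,m_3)$. For $3\le k\le T$, level $k$ is $(m_{k,1},m_{k,2},m_{k,3})$. Let $E_k$ be the span of the levels up to $k$. Put $\delta_2=1$, and $\delta_k=m_{k,1}m_{k,3}-m_{k,2}^2$ for $k\ge3$. Take the polynomial target with
$$F=m_1+m_1m_2+m_1^2m_3+\sum_{k=3}^T\delta_{k-1}\big(m_2^2m_{k,1}+m_2m_3m_{k,2}+m_3^2m_{k,3}\big).$$

Here $X_2=U_2=E_2$. For $2\le k<T$ and $m\in E_k$, the vector $\nabla F(m)$ lies in $E_{k+1}$, and its block at level $k+1$ is
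$$\delta_k(m)\,(m_2^2,\ m_2m_3,\ m_3^2).\tag{13}$$
These blocks span $\mathbb R^3$. So $U_k=E_k$ for all $k\le T$, and $U_T=V^\star$.

Suppose $X_{2k-4}\subseteq E_{k-1}$ for some $3\le k<T$; this holds for $k=3$. By (13), the level-$k$ block of any point of $X_{2k-3}$ is a multiple of a single vector $(m_2^2,m_2m_3,m_3^2)$. Thus $X_{2k-3}\subseteq E_k\cap\{\delta_k=0\}$. Since $\delta_k$ is homogeneous, (13) now gives $X_{2k-2}\subseteq E_k$. By induction, $L_{2T-4}\subseteq E_{T-1}\ne V^\star$. ∎

### A.8 Proof of Proposition 1

(a) Take $g=x_1+\sum_{k=2}^r\mathrm{He}_{2k-3}(x_1)x_k$, so that $L_2=\Gamma(e_1)=\mathbb R^r$. Since $\mathbb Eg=0$, the variable $\Pi\varphi_i^0$ is a multiple of $x_1$. Hence $(x_1,u_{i'}^1)$ has the law of $(-x_1,u_i^1)$. For $k\ge2$,
$$\langle m_i^2,e_k\rangle=\eta b_i\,\mathbb E[\mathrm{He}_{2k-3}(x_1)\sigma'(u_i^1)].$$
Both $b_i$ and the expectation change sign when $i$ is replaced by $i'$. Twins therefore agree modulo $e_1$, and the span has dimension at most $N+1$.

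(b) Take $g=x_1+\mathrm{He}_k(x_1)x_2$, with $k=1$ if $\sigma'$ is even and $k=2$ in the other case. If all $m_j^t$ lie in $\mathbb Re_1$, then
$$\langle m_i^{t+1},e_2\rangle=\eta b_i\,\mathbb E[\mathrm{He}_k(x_1)\sigma'(u_i^t)].$$
This vanishes because $(x_1,u_i^t)$ is symmetric and $\mathbb E\,\mathrm{He}_k(x_1)=0$.

(c) Let $g$ be cubic and let $\deg\sigma\le D$. Gaussian integration by parts gives $\Pi\varphi_i^t=\sum_k\mathbb E[\partial_{\xi_k}\varphi_i^t]\,\xi_k^t$. By Wick's formula, the entries of $\Sigma^{t+1}$ are polynomials in $(b,\Sigma^t)$ of degree at most some $K=K(D)\ge2$. Thus $m_i^t$ is a polynomial in $b$ of degree at most $K^t$.

For $i\le N$, this polynomial is symmetric in $(b_j)_{j\ne i}$, and it has the same form for every $i$. Express it through $b_i$ and the power sums $\sum_{j\ne i}b_j^k=\sum_{j\le N}b_j^k-b_i^k$. This gives
$$m_i^t=\sum_{k\le K^t}b_i^k\,C_k(b),$$
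with vectors $C_k(b)$ that do not depend on $i$. The same argument applies to the twins. So the neurons span at most $2(K^t+1)$ dimensions, whatever $p$ and $r$ are.

Now start from $F=m_1+m_1m_2+m_1^2m_3$, with level two equal to $\{2,3\}$. For $2\le k<T$ and each unordered pair $\{i,j\}$ of coordinates at level $k$, repetitions allowed, create a coordinate $m_{ij}$ at level $k+1$ and add $m_im_jm_{ij}$ to $F$. Then $U_k$ is the span of the first $k$ levels, so $U_T=V^\star$.

The level sizes satisfy $n_4=6$ and $n_{k+1}\ge n_k^2/2$. Hence $r\ge2\cdot3^{2^{T-4}}$. Spanning $V^\star$ requires $2(K^t+1)\ge r$, and so $t\ge c_D2^T$. ∎

## Appendix B. Learning the second layer

**Proof of Proposition 2.** The risk is a quadratic function of $\tilde a$ whose coefficients are continuous in $\hat\Sigma^t$ near $\Sigma^t$. By Lemma 4, uniformly over bounded $\tilde a$, it equals
$$\mathbb E\Big(g(x)-p^{-1/2}\sum_i\tilde a_i\sigma(u_i^t)\Big)^2+o_{\mathbb P}(1).$$
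The conditional mean $\mathbb E[\sigma(u_i^t)\mid x]$ is a function of $\langle m_i^t,x\rangle$. By Theorem 1(i), it belongs to $\mathcal R_t$. Jensen's inequality, conditionally on $x$, gives the lower bound.

For the example, put $g_1=x_4x_6-\mathrm{He}_2(x_5)$. This term adds $m_4m_6-m_5^2$ to $F$, and the gradient of that polynomial vanishes on $\operatorname{span}(e_1,e_2,e_3)$. So, as for (4), $L_3=U_3=\mathbb R^6$ and every $m\in X_3$ satisfies $m_4m_6=m_5^2$. For such $m$, formula (1) gives
$$\mathbb E[g_1e^{\zeta\langle m,x\rangle}]=e^{\|m\|^2\zeta^2/2}\,\zeta^2(m_4m_6-m_5^2)=0.$$
Thus $g_1\perp\mathcal R_3$. Since $\mathbb E[gg_1]=\mathbb Eg_1^2=3$, we obtain $\operatorname{dist}(g,\mathcal R_3)^2\ge3$. ∎
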